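\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Monotone Score Denoisers: A Sharp Order Barrier\\ on the Line and a Transition in Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X+\sigma Z$, with $X\sim P$ and independent standard Gaussian noise $Z$, and let $q$ be the density of $Y$. Liang's $K$-th order denoiser evaluates the scores $q^{(k)}/q$, $k\le 2K-1$, at the observed point and recovers a smooth positive density with Wasserstein error $O(\sigma^{2K+2})$. It approximates an optimal transport map, but for $K\ge2$ it need not be monotone. We ask how accurate a denoiser can be if it uses the scores up to order $m$ at the observed point and is monotone for every prior.

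On the line, over positive densities with at least $m+2$ bounded scores, the minimax Wasserstein error has exact order $\sigma^{4\lceil m/4\rceil}$ as $\sigma\to0$. Thus four scores give no better order than one, while a fifth improves the error from $\sigma^4$ to $\sigma^8$. The lower bound covers all measurable rules, and an explicit formula attains it. In $\R^d$ we measure error against the probability flow map, or in Wasserstein distance for smooth equivariant rules. The exponent is unchanged if $d\le2$, $m\le4$, or $m\equiv0,3\pmod4$. For the other values of $m$, it is unchanged when $d\le m/2-C\log m$ and falls by exactly two when $d\ge m/2+C\log m$.
\end{abstract}

\section{Introduction}

A real signal $X$ with unknown law $P$ is observed through
\[
Y=X+\sigma Z,\qquad Z\sim\mathcal N(0,1),
\]
where $Z$ is independent of $X$ and $\sigma>0$ is known. Write $Q$ and $q$ for the law and density of $Y$. Distributional denoising asks for a map $T$ with $T\sharp Q$ close to $P$. The ideal choice is the Brenier map $T_\infty$, the nondecreasing map that pushes $Q$ onto $P$.

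Liang \cite{LiangII} expanded $T_\infty$ in powers of $\sigma^2$. The truncation $T_K$ is a fixed polynomial expression in the scores $q^{(k)}(y)/q(y)$, $k\le2K-1$, and has error $O(\sigma^{2K+2})$ under smoothness and positivity assumptions. Its formula does not involve $P$. Its monotonicity, however, is guaranteed only below a noise level that depends on $P$. A map that is not monotone reverses the ranking of some observations, and is not an optimal transport map from $Q$ to any distribution. This paper determines how much accuracy remains when monotonicity, like the formula, must hold without knowledge of $P$.

\subsection{Half-Denoising and Monotonicity}

Take $\sigma=1$ for the moment, and put $\ell=\log q$ and $U=X-y$. Conditionally on $Y=y$, the mean of $U$ is $\ell'(y)$, its variance is $1+\ell''(y)$, and its $k$-th cumulant is $\ell^{(k)}(y)$ for $k\ge3$. The first member of the hierarchy, known as half-denoising, is therefore increasing for every prior:
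\[
T_1=y+\tfrac12\ell',\qquad T_1'=\tfrac12+\tfrac12\Var(U\mid Y=y)\ge\tfrac12 .
\]
The second member is $T_2=y+\frac12\ell'-\frac18(\ell'''+\ell'\ell'')$. Suppose that the posterior of $U$ puts mass $1/(2R^2)$ at each of $\pm R$ and the rest at $0$. Then the first three scores vanish at $y$, exactly as they would for a flat prior, but
\[
T_2'(y)=1-\tfrac18(R^2-3)<0\qquad\text{when }R^2>11 .
\]
More generally, at a point where the first $2K-1$ posterior moments are Gaussian,
\begin{equation}\label{eq:sign}
T_K'(y)=1+c_K\big(\E[U^{2K}\mid Y=y]-\E Z^{2K}\big),\qquad c_K:=\frac{(-1)^{K-1}}{2^KK!}.
\end{equation}
The difference of moments is at least $-K!$ and has no upper bound. So \eqref{eq:sign} can be negative for even $K$, whereas for odd $K$ it is at least $1-2^{-K}$.

\subsection{An Order Barrier with Period Four}

No $T_K$ with $K\ge2$ is monotone for all priors, whether $K$ is even or odd (Proposition~\ref{prop:nonmonotone}). We show that on the line the sign in \eqref{eq:sign} decides whether the failure can be repaired.

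Consider any denoiser that depends on $P$ only through the scores of order at most $m$ at the observed point, and that is monotone for every $P$. Measure its error on a class $\cP$ of positive densities with at least $m+2$ bounded scores. Our main result on the line is
\[
\inf_{T}\ \sup_{P\in\cP}W_r(T\sharp Q,P)\asymp\sigma^{4\lceil m/4\rceil}\qquad(\sigma\to0).
\]
For even $K$, no such denoiser improves on the order of $T_{K-1}$, even if it is given one more score than $T_K$ uses. For odd $K$, the order of $T_K$ is attained, from the same scores, by a map that is increasing for every prior at every noise level.

In $\R^d$ the negative part of the moment difference in \eqref{eq:sign} grows with $d$, and it eventually obstructs odd $K$ too. The exponents of $\sigma$ are as follows; Theorem~\ref{thm:dimension} specifies the error criteria for $d\ge2$.
\begin{center}
\begin{tabular}{lcccccc}
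\toprule
highest score order $m$ & $1,2$ & $3,4$ & $5,6$ & $7,8$ & $9,10$ & $11,12$\\
\midrule
the hierarchy $T_K$ & 4&6&8&10&12&14\\
best monotone rule, $d\le2$ & 4&4&8&8&12&12\\
best monotone rule, $d$ large & 4&4&6&8&10&12\\
\bottomrule
\end{tabular}
\end{center}
The change between the last two rows occurs at $d=m/2+O(\log m)$. We do not determine the exponent inside that window. Throughout, the scores are exact, $m$ and $d$ are fixed as $\sigma\to0$, and constants are not optimized.

\paragraph{Organization of Results}
Section~\ref{sec:order} defines score rules and states the optimal orders, in Theorem~\ref{thm:line} for the line and Theorem~\ref{thm:dimension} for $\R^d$. Section~\ref{sec:barrier} proves the lower bound, Theorem~\ref{thm:barrier}. Section~\ref{sec:construction} gives the matching construction, Theorem~\ref{thm:construction}. It also shows, in Theorem~\ref{thm:convex}, that five scores give error $O(\sigma^6)$ in every dimension with a map that is always the gradient of a convex function. The remaining proofs are in Appendix~\ref{sec:appendix}.

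\subsection{Relations to the Literature}

The closest works are those of Liang \cite{LiangI,LiangII}, which introduce $T_2$ in $\R^d$ and the full hierarchy on the line. Half-denoising was proposed by Hyv\"arinen \cite{Hyvarinen}, and Beyler and Bach \cite{BeylerBach} proved its $O(\sigma^4)$ Wasserstein error for regular densities. We know of no earlier rule based on finitely many scores at one point that is monotone for all priors and has order greater than four, and of no earlier lower bound for this class. For the transport view of denoising, see also Garc\'ia Trillos and Sen \cite{GarciaSen}.

We view $T_K$ as a Taylor step for the probability flow \cite{Song}, which is the heat flow transport of Kim and Milman \cite{KimMilman}. Taylor steps for this flow were used by Dockhorn, Vahdat and Kreis \cite{GENIE}. Gao and Jiao \cite{GaoJiao} recently bounded their error for arbitrary priors, with high probability and for short steps at positive noise levels. Our constraint concerns the full step to zero noise and must hold at every observation. The correspondence between higher-order scores and posterior moments, on which we rely throughout, is known; see \cite{Meng,Dytso}.

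Monotonicity is a classical requirement in normal means problems, because monotone procedures form an essentially complete class \cite{KarlinRubin}. Empirical Bayes rules have been made monotone by rearrangement \cite{Houwelingen} and by shape-constrained fitting \cite{KoenkerMizera}. These operations use the marginal distribution globally, so our lower bound does not apply to them.

Two ideas come from numerical analysis. The question is analogous to Godunov's order barrier for linear monotonicity-preserving schemes \cite{Godunov}. Our construction, a monotone base plus a correction that is switched off on rough inputs, follows the principle of high-resolution schemes \cite{Harten}. We use no theorem from either paper. The facts on Gaussian quadrature and Laguerre polynomials that we need are classical \cite{Gautschi,Szego}.

\subsection{Notation}

We write $\gamma$ and $\phi$ for the standard Gaussian measure and density on $\R^d$, $e_i$ for the coordinate vectors, and $\He_\alpha$ for the monic Hermite polynomials, so that $\He_{\alpha+e_i}=(u_i-\partial_i)\He_\alpha$. Let $\cA_m=\{\alpha\in\mathbb N_0^d:1\le|\alpha|\le m\}$. The variable $z_\alpha$ has \emph{order} $|\alpha|$, and the \emph{weight} of a monomial is the sum of the orders of its factors. We put $z_0=1$ and $[z]=\max_{\alpha\in\cA_m}|z_\alpha|^{1/|\alpha|}$. The rising factorial is $(a)_j=a(a+1)\cdots(a+j-1)$. The Wasserstein distance $W_r$, $1\le r<\infty$, is the infimum of the $L^r$ distance over couplings. Constants $c,C>0$ may depend on the dimension, the number of scores and the smoothness class, but not on $P$, $y$ or $\sigma$.

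\section{Score Rules and Their Optimal Order}\label{sec:order}

\begin{definition}[Model]
Let $X\sim P$ on $\R^d$ and $Z\sim\gamma$ be independent, and let $Y=X+\sigma Z$ have law $Q$ and density $q$. The scores and normalized scores are
\[
s_\alpha(y)=\frac{\partial^\alpha q(y)}{q(y)},\qquad z_\alpha(y)=\sigma^{|\alpha|}s_\alpha(y).
\]
For $N\ge2$ and $L>0$, the class $\cP(N,L)$ consists of the laws with a positive $C^N$ density $p$ such that $|\partial^\alpha p|\le Lp$ for all $\alpha\in\cA_N$.
\end{definition}

\begin{definition}[Score Rules]\label{def:rule}
An \emph{$m$-score rule} at noise level $\sigma$ is a Borel function $\Psi:\R^d\times\R^{\cA_m}\to\R^d$. For each prior it defines the denoiser
\[
T(y)=y+\sigma\Psi(y,z(y)).
\]
The rule is \emph{monotone} if $(T(y)-T(y'))\cdot(y-y')\ge0$ for all $y,y'$ and every probability measure $P$. It is \emph{regular} if $\Psi$ depends on neither $y$ nor $\sigma$, and is $C^\infty$ near $z=0$.
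\end{definition}

Regular rules are equivariant under translation and scaling. A general rule may be discontinuous and may be tuned to $\sigma$, $N$ and $L$. No rule is given the value $q(y)$, or scores at other points.

Let $\pi_y$ be the law of $(X-y)/\sigma$ given $Y=y$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
z_\alpha(y)=z_\alpha(\pi_y),\qquad\text{where}\quad z_\alpha(\pi):=\int\He_\alpha\dd\pi .
\end{equation}

\subsection{The Hierarchy in Dimension \texorpdfstring{$d$}{d}}\label{sec:hierarchy}

Put $\eta=\sigma^2/2$, and let $q_t$ be the density of $X+\sqrt{2(\eta-t)}\,Z$, so that $\partial_tq_t=-\Delta q_t$. Consider the flow $\dot x_t=\nabla\log q_t(x_t)$ with $x_0=y$, and define
\[
T_K(y)=y+\sum_{k=1}^K\frac{\eta^k}{k!}h_k,\qquad h_k=\frac{\mathrm d^kx_t}{\mathrm dt^k}\Big|_{t=0}.
\]
For $P\in\cP(N,L)$, convolution preserves the bounds $|\partial^\alpha q_t|\le Lq_t$. The velocity is therefore bounded and Lipschitz up to $t=\eta$, and by the continuity equation $T_\infty(y):=x_\eta$ pushes $Q$ onto $P$. Consequently
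\begin{equation}\label{eq:WvsL}
W_r(T\sharp Q,P)\le\|T-T_\infty\|_{L^r(Q)} .
\end{equation}
On the line, $T_\infty$ is increasing and is the Brenier map. There the quantile formula for $W_r$ gives equality in \eqref{eq:WvsL} for every nondecreasing $T$. In higher dimensions the flow map need not be the Brenier map \cite{Lavenant}.

\begin{lemma}[The Hierarchy]\label{lem:hierarchy}
Let $\Lambda_k$ be the linear map with $\Lambda_k(s)=\nabla\Delta^{k-1}q/q$.
\begin{enumerate}
\item[(i)] Each $h_k$ is a fixed vector of polynomials in the scores, homogeneous of weight $2k-1$, with linear part $(-1)^{k-1}\Lambda_k$. Thus $T_K$ comes from the regular $(2K-1)$-score rule $\Psi_K(z)=\sum_{k\le K}h_k(z)/(2^kk!)$, in which the variables of order $2K-1$ appear only through $c_K\Lambda_K(z)$.
\item[(ii)] If $P\in\cP(2K+1,L)$, then $\|T_K-T_\infty\|_\infty\le C\sigma^{2K+2}$.
\item[(iii)] For $d=1$, the $h_k$ are the coefficients of the G-expansion in \cite{LiangII}.
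\end{enumerate}
\end{lemma}

The map $T_1$ is monotone in every dimension, since $\nabla T_1=\frac12(I+\mathrm{Cov}(\pi_y))$. On the line it is the last member with this property.

\begin{proposition}\label{prop:nonmonotone}
Let $d=1$, $K\ge2$ and $\sigma>0$. There is a two-point prior for which $T_K'(0)<0$.
\end{proposition}

Both statements are proved in Section~\ref{app:hierarchy}.

\subsection{The Optimal Order of Monotone Rules}

Fix $m\ge1$, $N\ge m+2$ and $L>0$, and write $\cP=\cP(N,L)$.

\begin{theorem}[Optimal Order on the Line]\label{thm:line}
Let $d=1$. There are $c,C,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and $1\le r<\infty$,
\[
c\,\sigma^{4\lceil m/4\rceil}\le\inf_\Psi\sup_{P\in\cP}W_r(T\sharp Q,P)\le C\,\sigma^{4\lceil m/4\rceil},
\]
where the infimum is over monotone $m$-score rules. A regular rule attains the upper bound.
\end{theorem}

\begin{remark}
Accuracy is measured on $\cP$, while monotonicity is required for all priors. For a continuous regular rule, it is equivalent to require monotonicity on $\cP$ at all noise levels. Indeed, let $X$ be arbitrary and let $X_0$ be independent of $X$ with law in $\cP$. The law of $\sigma X+X_0$ belongs to $\cP$. Its normalized scores at the point $\sigma y$ converge, as $\sigma\to\infty$, to the scores of $X+Z$ at $y$, and monotonicity passes to the limit.
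\end{remark}

The dependence on dimension is governed by
\[
\Theta(d,j):=\frac{j!\,(d/2+1)_j}{2\,(2j+1)!}.
\]

\begin{theorem}[Optimal Order in $\R^d$]\label{thm:dimension}
Write $m=4j+i$ with $j\ge0$ and $i\in\{1,2,3,4\}$. Suppose that one of the following cases applies, and set
\[
\kappa=\begin{cases}
4j+4,&\text{if $j=0$, or $i\ge3$, or $d\le2$, or $15\,d\,j^3\,\Theta(d,j)\le1$},\\
4j+2,&\text{if $i\le2$ and $\Theta(d,j)>1$}.
\end{cases}
\]
Then there are $c,C,\sigma_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Some regular monotone $m$-score rule satisfies $W_r(T\sharp Q,P)\le\|T-T_\infty\|_\infty\le C\sigma^\kappa$ for all $P\in\cP$, $r\ge1$ and $\sigma>0$.
\item[(ii)] For $\sigma\le\sigma_0$, every monotone $m$-score rule has $\sup_{P\in\cP}\|T-T_\infty\|_{L^1(Q)}\ge c\sigma^\kappa$.
\item[(iii)] For every regular monotone $m$-score rule there is a fixed $P\in\cP$ such that
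\[
\liminf_{\sigma\to0}\sigma^{-\kappa}W_1(T\sharp Q,P)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The function $\Theta$ increases with $d$, and
\[
\Theta(2j,j)=\frac1{2(2j+1)},\qquad\frac{\Theta(d+2,j)}{\Theta(d,j)}=1+\frac{2j}{d+2}.
\]
The ratio is at least $2$ when $d+2\le2j$, and at least $3/2$ when $d+2\le4j$. Hence, for $j\ge1$ and $i\le2$, the first case holds if $d\le m/2-C_0\log m$ and the second holds if $d\ge m/2+C_0\log m$, where $C_0$ is an absolute constant. For example, $\Theta(d,1)=(d+2)/24$. Five scores therefore have optimal order eight on the line and in the plane, and optimal order six when $d\ge23$.
\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:line} and \ref{thm:dimension}]
Parts (ii) and (iii) of Theorem~\ref{thm:dimension} are Theorem~\ref{thm:barrier}, with $K=2j+2$ in the first case and $K=2j+1$ in the second. For part (i), combine Lemma~\ref{lem:hierarchy}(ii) with the following choices. If $j=0$, take $T_1$. If $i\ge3$, use Theorem~\ref{thm:construction}(b) with $K=2j+1$. In the rest of the first case, use Theorem~\ref{thm:construction}(a) with $K=2j+1$. In the second case, use Theorem~\ref{thm:construction}(b) with $K=2j$. Each choice uses at most $m$ scores and has $2K+1\le N$. Theorem~\ref{thm:line} follows from (i), (ii) and equality in \eqref{eq:WvsL}.
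\end{proof}

\section{The Order Barrier: Posterior Tails and Quadrature}\label{sec:barrier}

\begin{theorem}[Order Barrier]\label{thm:barrier}
Let $K\ge2$ be even, or let $K=2j+1$ with $\Theta(d,j)>1$. Let $N\ge2$ and $L>0$.
\begin{enumerate}
\item[(i)] There are $c,\sigma_0>0$ such that every monotone $2K$-score rule at a noise level $\sigma\le\sigma_0$ satisfies
\[
\sup_{P\in\cP(N,L)}\|T-T_\infty\|_{L^1(Q)}\ge c\,\sigma^{2K}.
\]
\item[(ii)] For every regular monotone $2K$-score rule, some fixed $P\in\cP(N,L)$ satisfies
\[
\liminf_{\sigma\to0}\sigma^{-2K}W_1(T\sharp Q,P)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The scores carry enough information for a smaller error, since $T_K$ achieves $O(\sigma^{2K+2})$ on the priors used in the proof of (i). The difficulty is that a rule cannot distinguish those priors from rough ones with the same scores at the observed point. Matching $T_K$ on the former would make it decrease on the latter.
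\end{remark}

In this section $m=2K$ and $\psi=e_1\cdot\Psi$. Every compactly supported probability measure $\pi$ occurs as $\pi_y$ at any prescribed $y$: let $X=y+\sigma U$, where the law of $U$ is proportional to $e^{|u|^2/2}\pi(\mathrm du)$. For this prior the posterior at $y+\sigma\tau e_1$ is the measure $\pi^\tau$ defined by
\[
\int f\dd\pi^\tau=\frac{\int f(u-\tau e_1)e^{\tau u_1}\dd\pi}{\int e^{\tau u_1}\dd\pi}.
\]
A monotone rule therefore satisfies
\begin{equation}\label{eq:mono}
\psi\big(y,z(\pi)\big)\le\tau+\psi\big(y+\sigma\tau e_1,z(\pi^\tau)\big)\qquad\text{for all such $\pi$, all $y$ and all $\tau>0$}.
\end{equation}
The Hermite recursion gives
\begin{equation}\label{eq:velocity}
\frac{\mathrm d}{\mathrm d\tau}z_\alpha(\pi^\tau)\Big|_{\tau=0}=z_{\alpha+e_1}(\pi)-z_{e_1}(\pi)z_\alpha(\pi).
\end{equation}

\subsection{A Highest Score of Even Order Cannot Be Used}

Let $\cZ\subset\R^{\cA_m}$ be the interior of the convex set $\{z(\pi):\pi\text{ compactly supported}\}$.

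\begin{lemma}[Even Order]\label{lem:even}
Let $m$ be even and let $\psi$ be a Borel function satisfying \eqref{eq:mono}. Then $\psi$ agrees almost everywhere on $\R^d\times\cZ$ with a measurable function $\bar\psi(y,z)$ that does not depend on the variables of order $m$.
\end{lemma}

\begin{proof}
Each point of $\cZ$ lies in the interior $S$ of a simplex with vertices in $\cZ$. Barycentric coordinates give an affine family $(\pi_z)_{z\in S}$ of probability measures, supported in one compact set, with $z(\pi_z)=z$.

Fix $u\in\R^d$ with $u_1\ne0$, and distinct $t_0,t_1>0$. Let $u^{[m]}\in\R^{\cA_m}$ have entries $u^\alpha$ for $|\alpha|=m$ and zero otherwise. Put
\[
\pi_{z,R}=(1-t_0R^{-m})\pi_z+t_0R^{-m}\delta_{Ru},\qquad\tau_R=\frac{\log(t_1/t_0)}{Ru_1}.
\]
Let $|R|\to\infty$, with the sign of $R$ chosen so that $\tau_R>0$. Because $m$ is even, $\pi_{z,R}$ is a probability measure for either sign. Tilting by $\tau_R$ multiplies the mass of the distant atom by $t_1/t_0+o(1)$ and has a vanishing effect on the rest. Hence
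\[
z(\pi_{z,R})\to z+t_0u^{[m]},\qquad z(\pi_{z,R}^{\tau_R})\to z+t_1u^{[m]}.
\]
The coordinates of both maps are ratios of affine functions of $z$, with convergent coefficients and denominators tending to one. The convergence therefore holds in $C^1(S)$.

If maps $F_R$ converge locally in $C^1$ to a translation $F$, then $\psi\circ F_R\to\psi\circ F$ locally in measure. This is clear for continuous $\psi$. It extends to Borel $\psi$ by Lusin's theorem, since on any compact ball $F_R$ is eventually injective with Jacobian at least $1/2$. Applying this fact in the variables $(y,z)$ to both sides of \eqref{eq:mono}, we obtain
\[
\psi(y,z+t_0u^{[m]})\le\psi(y,z+t_1u^{[m]})\qquad\text{for a.e. }(y,z)\in\R^d\times S .
\]
Exchanging $t_0$ and $t_1$ gives equality. Letting $t_0\downarrow0$ gives $\psi(y,z+tu^{[m]})=\psi(y,z)$ almost everywhere, for each $t>0$. So the distributional derivative of $\arctan\psi$ along $u^{[m]}$ vanishes on $\R^d\times\cZ$. The vectors $u^{[m]}$ with $u_1\neq0$ span all coordinates of order $m$, and the sections of $\cZ$ in these coordinates are convex. The claim follows.
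\end{proof}

\subsection{From Rough Posteriors to Smooth Priors}\label{sec:transfer}

Let $\nu$ be the tensor Gauss--Hermite rule with $m+1$ nodes on each axis. It is a finitely supported probability measure that agrees with $\gamma$ on polynomials of degree at most $2m$. For small $\zeta\in\R^{\cA_m}$, the probability measure
\begin{equation}\label{eq:nu}
\nu_\zeta=\Big(1+\sum_{\alpha\in\cA_m}\frac{\zeta_\alpha}{\alpha!}\He_\alpha\Big)\nu\qquad\text{satisfies}\qquad z(\nu_\zeta)=\zeta .
\end{equation}
In particular $0\in\cZ$. We need a rough posterior with vanishing scores below order $2K$, and a family of smooth priors whose scores fill a box. Both are constructed in Section~\ref{app:barrier}.

\begin{lemma}[Quadrature]\label{lem:quadrature}
Under the hypothesis of Theorem~\ref{thm:barrier}, there is a compactly supported, orthogonally invariant probability measure $\mu$ that agrees with $\gamma$ on polynomials of degree at most $2K-1$ and satisfies
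\[
c_K\,\ex(\mu)<-1,\qquad\text{where}\quad\ex(\mu):=\frac1d\int|u|^{2K}\dd(\mu-\gamma).
\]
\end{lemma}

\begin{lemma}[A Smooth Family]\label{lem:family}
There are $b,\sigma_0>0$ and densities $p_\theta\in\cP(N,L)$, indexed by a ball about $0$ in $\R^{\cA_m}$, with the following properties. Their scores of each order are bounded uniformly in $\theta$. The density $p_0$ belongs to $\cP(N,L/2)$ and is constant on $[-4,4]^d$. For $\sigma\le\sigma_0$ and $y\in[-2,2]^d$, the noisy density $q_\theta$ and its scores $s_\theta$ satisfy
\[
\int_{[-2b,2b]^{\cA_m}}f(s)\dd s\le C\int f(s_\theta(y))\,q_\theta(y)\dd\theta\qquad\text{for every Borel }f\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}(i)]
Take $\mu$ from Lemma~\ref{lem:quadrature}, and fix $\varepsilon\in(0,1)$ and $\beta>0$ with $(1-\varepsilon)c_K\ex(\mu)<-1-\beta$. For small $\zeta$ put
\[
\pi_\zeta=(1-\varepsilon)\mu+\varepsilon\nu_{\zeta/\varepsilon},\qquad z^*=(1-\varepsilon)z(\mu),\qquad\Phi_\tau(\zeta)=z(\pi_\zeta^\tau)-z^* .
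\]
The vector $z^*$ vanishes below order $2K$, and $z^*_\alpha=(1-\varepsilon)\int u^\alpha\dd(\mu-\gamma)$ for $|\alpha|=2K$. Since $z(\pi_\zeta)=z^*+\zeta$, we have $z^*\in\cZ$. The map $\Phi_\tau(\zeta)$ is jointly smooth, and $\Phi_0$ is the identity. In what follows $(\tau,\zeta)$ ranges over a small neighborhood of the origin that depends on neither $\sigma$ nor the rule. There $\Phi_\tau$ is injective, has Jacobian at least $1/2$, and moves points by at most $C\tau$.

Apply \eqref{eq:mono} to $\pi_\zeta$, and use Lemma~\ref{lem:even} to discard $z^*$. For each small $\tau>0$,
\begin{equation}\label{eq:step}
\bar\psi\big(y+\sigma\tau e_1,\Phi_\tau(\zeta)\big)-\bar\psi(y,\zeta)\ge-\tau\qquad\text{for a.e. }(y,\zeta).
\end{equation}

Now let $\psi_K=e_1\cdot\Psi_K$. By \eqref{eq:velocity}, the $\alpha$-coordinate of $\partial_\tau\Phi_\tau(0)|_{\tau=0}$ is zero for $|\alpha|<2K-1$ and equals $z^*_{\alpha+e_1}$ for $|\alpha|=2K-1$. Lemma~\ref{lem:hierarchy}(i) and the invariance of $\mu$ give
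\[
\partial_\tau\psi_K(\Phi_\tau(0))\big|_{\tau=0}=(1-\varepsilon)c_K\int u_1^2|u|^{2K-2}\dd(\mu-\gamma)=(1-\varepsilon)c_K\ex(\mu)<-1-\beta .
\]
After shrinking the neighborhood, we thus have $\psi_K(\Phi_\tau(\zeta))-\psi_K(\zeta)\le-(1+\beta)\tau$. Subtracting this from \eqref{eq:step}, we find that $E=\bar\psi-\psi_K$ satisfies
\begin{equation}\label{eq:gap}
|E(y,\zeta)|+\big|E\big(y+\sigma\tau e_1,\Phi_\tau(\zeta)\big)\big|\ge\beta\tau\qquad\text{for a.e. }(y,\zeta).
\end{equation}

Take $b$ from Lemma~\ref{lem:family}, and define
\[
\mathcal B_b=\big\{\zeta:|\zeta_\alpha|\le b\,\sigma^{\min(|\alpha|,\,2K-1)}\text{ for all }\alpha\in\cA_m\big\}.
\]
Choose $\tau=c'\sigma^{2K-1}$, with $c'>0$ so small that $\Phi_\tau(\mathcal B_b)\subset\mathcal B_{2b}$ for all small $\sigma$. Integrate \eqref{eq:gap} over $[-1,1]^d\times\mathcal B_b$, and change variables in the second term. It follows that the average of $|E|$ over $[-2,2]^d\times\mathcal B_{2b}$ is at least $c\sigma^{2K-1}$.

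Since $E$ does not depend on the variables of order $2K$, this average is unchanged when their range is reduced to $|\zeta_\alpha|\le2b\sigma^{2K}$. On the resulting box $\bar\psi=\psi$ almost everywhere. Therefore
\[
\int_{[-2,2]^d}\int_{[-2b,2b]^{\cA_m}}|\psi-\psi_K|\big(y,(\sigma^{|\alpha|}s_\alpha)_\alpha\big)\dd s\dd y\ge c\,\sigma^{2K-1}.
\]
We have $e_1\cdot(T-T_K)=\sigma(\psi-\psi_K)$, so Lemma~\ref{lem:family} yields
\[
\int\|T-T_K\|_{L^1(Q_\theta)}\dd\theta\ge c\,\sigma^{2K}.
\]
Finally, Lemma~\ref{lem:hierarchy}(ii) gives $\|T_K-T_\infty\|_\infty\le C\sigma^{2K+2}$ uniformly in $\theta$. This proves (i).
\end{proof}

Part (ii) combines \eqref{eq:step} with a linearization at $p_0$, and is proved in Section~\ref{app:barrier}.

\section{Monotone Denoisers of Arbitrary Order}\label{sec:construction}

\subsection{Tilted Scores and a Graded Cutoff}

A \emph{multiplier} of even degree $n\ge2$ is a strictly positive polynomial $A$ on $\R^d$ with $A(-u)=A(u)$ and leading homogeneous part $|u|^n$. Every polynomial of degree at most $n$ is bounded in absolute value by a multiple of $A$. In particular $\nabla\log A$ and $\nabla^2\log A$ are bounded. Expand $A$ and choose $\lambda\ge1$ so that
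\[
A=\sum_{|\alpha|\le n}a_\alpha\He_\alpha,\qquad a_0=\E A(Z),\qquad\nabla^2\log(A\phi)\succeq-\lambda I .
\]
Only even $|\alpha|$ occur. In this subsection $\sigma=1$ and $m=n+1$. Define
\[
q_A(y)=\int(A\phi)(x-y)\,P(\mathrm dx)=\sum_\alpha a_\alpha\partial^\alpha q(y).
\]
Then $\nabla\log q_A=S(z)$, where
\[
S_i(z)=\frac{\sum_\alpha a_\alpha z_{\alpha+e_i}}{\sum_\alpha a_\alpha z_\alpha}
\]
uses scores up to order $m$. By \eqref{eq:tweedie}, the denominator is at least $\min A$ for every prior. We may set $S=0$ wherever it is below $\frac12\min A$.

For $0<\rho\le1$, introduce the graded variables
\[
\xi_\alpha=\frac{z_\alpha}{\rho^{\,m-|\alpha|}},\qquad\alpha\in\cA_{m-1},
\]
and fix $\chi\in C_c^\infty((-1,1)^{\cA_{m-1}})$ equal to one near $0$. The next lemma shows that $\xi$ can move quickly through the support of $\chi$ only where $\log q_A$ is correspondingly convex.

\begin{lemma}[Convexity Controls the Cutoff]\label{lem:cutoff}
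For every prior, point $y$ and unit vector $v$, there is $V\ge0$ such that
\begin{equation}\label{eq:semiconvex}
\partial_v^2\log q_A(y)\ge-\lambda+V
\end{equation}
and, if $\max_\alpha|\xi_\alpha(y)|\le1$,
\begin{equation}\label{eq:xi}
|\partial_v^l\xi_\alpha(y)|\le C\rho^{-l}(1+V)^{l/2}\qquad(l=1,2,\ \alpha\in\cA_{m-1}).
\end{equation}
The constant $C$ depends only on $A$ and $d$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_y$ and $\pi(g)=\int g\dd\pi$. Let $\tilde\pi=A\pi/\pi(A)$ and $f(u)=v\cdot u-\partial_v\log A(u)$. Differentiation under the integral gives
\[
\partial_v^2\log q_A(y)=\int\partial_v^2\log(A\phi)\dd\tilde\pi+\Var_{\tilde\pi}(f).
\]
This proves \eqref{eq:semiconvex} with $V=\Var_{\tilde\pi}(f)$.

Suppose that $\max_\alpha|\xi_\alpha|\le1$. Then $\pi(A)=\sum a_\alpha z_\alpha\le C$. Since $f-v\cdot u$ is bounded, we also have $|\pi(f)|\le C$. By Jensen's inequality,
\[
V=\frac{\iint A(u)A(u')\big(f(u)-f(u')\big)^2\,\pi(\mathrm du)\pi(\mathrm du')}{2\pi(A)^2}\ge\frac{\min A}{2\pi(A)^2}\int A\,\big(f-\pi(f)\big)^2\dd\pi .
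\]
Hence $\int A\,(v\cdot u)^2\dd\pi\le C(1+V)$. For $|\alpha|\le m-1$ and $l=1,2$, it follows that
\[
\Big|\frac{\partial_v^l\partial^\alpha q}{q}\Big|=\Big|\int(v\cdot u-\partial_v)^l\He_\alpha\dd\pi\Big|\le C\int A\,(1+|v\cdot u|)^l\dd\pi\le C(1+V)^{l/2}.
\]
If $|\alpha|+l\le m-1$, the bound on $\xi$ shows that the left side is also at most $C\rho^{m-|\alpha|-l}$. If $|\alpha|+l\ge m$, then $\rho^{m-|\alpha|-l}\ge1$. In both cases
\[
|\partial_v^l\partial^\alpha q/q|\le C\rho^{\,m-|\alpha|-l}(1+V)^{l/2}.
\]
The ratios $\partial_vq/q$ and $\partial_v^2q/q$ are bounded, because $m-1\ge2$. The quotient rule applied to $z_\alpha=\partial^\alpha q/q$ now gives \eqref{eq:xi}.
\end{proof}

\subsection{A Monotone Hierarchy}

\begin{theorem}[Monotone Hierarchy]\label{thm:construction}
Assume one of the following.
\begin{enumerate}
\item[(a)] $K=2j+1\ge3$ and $m=2K-1$, and either $d\le2$ or $15\,d\,j^3\,\Theta(d,j)\le1$.
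\item[(b)] $K\ge1$ and $m=2K+1$, with $d$ arbitrary.
\end{enumerate}
Then there is a regular $m$-score rule whose denoiser is smooth and satisfies
\begin{equation}\label{eq:construction}
v^\top\nabla T(y)\,v\ge c,\qquad|T(y)-T_K(y)|\le C\,\sigma^{2K+2}\,[s(y)]^{2K+1},
\end{equation}
for every prior, every $\sigma>0$, every $y$ and every unit vector $v$.
\end{theorem}

\begin{remark}
Here is the five-score rule of order eight on the line. Take $A=(1+u^2)^2=\He_4+8\He_2+6$, and write $z_k=\sigma^kq^{(k)}/q$. For a sufficiently small absolute constant $\rho$, the proof gives
\[
T(y)=y+\frac\sigma8\cdot\frac{6z_1+8z_3+z_5}{6+8z_2+z_4}+\sigma\,\chi\Big(\frac{z_1}{\rho^4},\frac{z_2}{\rho^3},\frac{z_3}{\rho^2},\frac{z_4}{\rho}\Big)B(z),
\]
where
\begin{align*}
B={}&\tfrac38z_1-\tfrac7{24}z_3+\tfrac5{12}z_1z_2-\tfrac18z_1^3\\
&-\tfrac1{24}z_1z_4+\tfrac{23}{144}z_2z_3+\tfrac18z_1^2z_3-\tfrac7{72}z_1z_2^2-\tfrac5{24}z_1^3z_2+\tfrac1{16}z_1^5 .
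\end{align*}
The fifth score does not occur in $B$. The rational term can supply all of it with a positive coefficient because $c_3>0$.
\end{remark}

For part (a) we need a multiplier with $a_0\lambda$ small enough. It is constructed in Section~\ref{app:multiplier}.

\begin{lemma}[Multipliers]\label{lem:multiplier}
Under assumption (a), there is a multiplier of degree $2K-2$ with $a_0\lambda<2^KK!$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
In case (a), take $A$ from Lemma~\ref{lem:multiplier} and put $w=c_Ka_0$, which is positive because $K$ is odd. In case (b), take $A=(1+|u|^2)^K$ and $w=1/(2\lambda)$. In both cases $A$ has degree $m-1$ and $0<w\lambda<1$.

The Taylor series of $S$ at $0$ contains only monomials of odd weight. Let $S^{\le}$ be its part of weight at most $2K-1$, and define
\[
B=\Psi_K-wS^{\le},\qquad\Psi(z)=wS(z)+\chi(\xi)B(z).
\]

\emph{The correction.} The polynomial $B$ contains no variable of order $m$. In case (b) this holds because its weights are at most $m-2$. In case (a), these variables enter $\Psi_K$ only through $c_K\Lambda_K$ and enter $S^{\le}$ only through $\Lambda_K/a_0$, so they cancel by the choice of $w$.

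Every monomial of $B$ has odd weight, so it has a factor $z_\alpha$ of odd order. That order is at most $m-2$, and $z_\alpha=\rho^{m-|\alpha|}\xi_\alpha$. Hence
\[
\chi(\xi)B(z)=\rho^2G_\rho(\xi),
\]
where $G_\rho$ is supported in the support of $\chi$ and is bounded in $C^2$ uniformly over $\rho\le1$.

\emph{Monotonicity.} By scaling we may take $\sigma=1$. Lemma~\ref{lem:cutoff} gives $|\partial_v(\chi B)|\le C\rho(1+V)^{1/2}$, and therefore
\[
v^\top\nabla T\,v\ge1-w\lambda+wV-C\rho(1+V).
\]
Fix $\rho$ with $C\rho\le\min\{w,(1-w\lambda)/2\}$. The right side is then at least $(1-w\lambda)/2$ for every prior.

\emph{Accuracy.} There is $r_0>0$ such that, for $[z]\le r_0$, we have $\chi(\xi)=1$ and
\[
|\Psi-\Psi_K|=w\,|S-S^{\le}|\le C[z]^{2K+1}.
\]
Suppose instead that $[z]\ge r_0$ and that $z$ comes from a prior. The denominator of $S$ is at least $\min A$, so $|S|\le C[z]^m$. Also $|\chi B|\le C$ and $|\Psi_K|\le C[z]^{2K-1}$. Since $m\le2K+1$, the bound $|\Psi-\Psi_K|\le C[z]^{2K+1}$ holds here too. Substituting $[z]=\sigma[s]$ proves \eqref{eq:construction}.
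\end{proof}

\subsection{Convex Potentials from Five Scores}

For $d\ge2$, a monotone map need not be an optimal transport map. The second-derivative bound in Lemma~\ref{lem:cutoff} allows the same construction to be carried out on potentials.

\begin{theorem}[Optimal Transport Beyond Half-Denoising]\label{thm:convex}
In every dimension there is a regular five-score rule whose denoiser is the gradient of a strongly convex function, for every prior and every $\sigma>0$. For $P\in\cP(5,L)$ and all sufficiently small $\sigma$, it satisfies $W_r(T\sharp Q,P)\le C\sigma^6$ for every $r\ge1$.
\end{theorem}

\begin{remark}
Gradients of convex functions are monotone. By Theorem~\ref{thm:barrier}(ii) with $K=2$, no regular four-score rule of this kind has Wasserstein error $o(\sigma^4)$ for every $P\in\cP(5,L)$. Thus in every dimension, five is the least score order at which a regular rule can improve on the order of half-denoising and always return the gradient of a convex function.
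\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We define the rule at $\sigma=1$ and extend it by scaling. Differentiating the flow once gives the potential form found in \cite{LiangI}:
\[
T_2=\nabla\Big(\tfrac12|y|^2+\tfrac12\log q+H_2(z)\Big),\qquad H_2=-\tfrac18\sum_i\big(z_{2e_i}-\tfrac12z_{e_i}^2\big).
\]
Take $m=5$, $A=(1+|u|^2)^2$ and $w=1/(4\lambda)$. Set $H=H_2-(w/a_0)\sum_{|\alpha|=2}a_\alpha z_\alpha$ and
\[
\varphi=\tfrac12|y|^2+\big(\tfrac12-w\big)\log q+w\log q_A+\chi(\xi)H(z),\qquad T=\nabla\varphi .
\]
Since $\partial_iz_\alpha=z_{\alpha+e_i}-z_{e_i}z_\alpha$, this is a regular five-score rule.

Each monomial of $H$ has a factor of order at most two. So $\chi H=\rho^3G_\rho(\xi)$, with $G_\rho$ uniformly bounded in $C^2$, and \eqref{eq:xi} gives $|\partial_v^2(\chi H)|\le C\rho(1+V)$. Using $\nabla^2\log q\succeq-I$ and \eqref{eq:semiconvex}, we obtain
\[
\partial_v^2\varphi\ge\tfrac14+wV-C\rho(1+V)\ge\tfrac18
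\]
once $\rho$ is small.

Near $z=0$, the potentials of $T$ and $T_2$ differ by a constant plus a convergent power series in $z$ whose monomials have weight at least four. Differentiation in $y$ raises weight by one, so $|\Psi-\Psi_2|\le C[z]^5$ there. On $\cP(5,L)$ we have $[z]\le C\sigma$. Thus $|T-T_2|\le C\sigma^6$ for small $\sigma$, and Lemma~\ref{lem:hierarchy}(ii) and \eqref{eq:WvsL} complete the proof.
\end{proof}

\appendix

\section{Technical Proofs}\label{sec:appendix}

\subsection{Proofs for Section~\ref{sec:hierarchy}}\label{app:hierarchy}

\begin{proof}[Proof of Lemma~\ref{lem:hierarchy}]
Let $\cD=\partial_t+\nabla\log q_t\cdot\nabla$ be the derivative along the flow. On the scores of $q_t$ it acts by
\[
\cD s_\alpha=\sum_{i=1}^d\big(-s_{\alpha+2e_i}+s_\alpha s_{2e_i}+s_{e_i}s_{\alpha+e_i}-s_{e_i}^2s_\alpha\big).
\]
It raises weight by two and never lowers ordinary degree. Since $h_k=\cD^{k-1}(s_{e_1},\dots,s_{e_d})$, part (i) follows by induction.

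For $t<\eta$, the $(K+1)$-th derivative of $x_t$ is the polynomial $h_{K+1}$ evaluated at the scores of $q_t$ at $x_t$. These scores have order at most $2K+1$ and are bounded by $L$. Taylor's theorem gives (ii).

For (iii), let $G_t$ be the distribution function of $q_t$, and put $G=G_0$. Then $G_t(x_t)=G(y)$ and $\partial_t^lG_t|_{t=0}=(-1)^lG^{(2l)}$. Differentiating $k\ge1$ times at $t=0$, by the formulas of Leibniz and Fa\`a di Bruno, gives
\[
\sum_{l=0}^{k}(-1)^l\binom kl\sum_{i=0}^{k-l}G^{(2l+i)}B_{k-l,i}(h_1,h_2,\dots)=0,
\]
where the $B_{n,i}$ are the partial Bell polynomials. This is the defining recursion in \cite[Section~3.1]{LiangII}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonmonotone}]
By scaling, take $\sigma=1$. Put $\ell_k=(\log q_t)^{(k)}$. For $k\ge1$,
\[
\cD\ell_k=-\ell_{k+2}-(\ell_1^2)^{(k)}+\ell_1\ell_{k+1}=-\ell_1\ell_{k+1}+(\text{a polynomial in }\ell_2,\ell_3,\dots).
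\]
By induction, for $k\ge2$ the polynomial $h_k-(-\ell_1)^{k-1}\ell_k$ has degree at most $k-2$ in $\ell_1$. Hence, as $\ell_1\to\infty$ with $\ell_2,\ell_3,\dots$ fixed,
\[
T_K'=c_K\,\ell_1^{K-1}\ell_{K+1}+O(\ell_1^{K-2}).
\]
Choose the prior for which $\pi_0$ has masses proportional to $e^{\pm t}$ at the points $a\pm1$. At $y=0$ we have $\ell_1=a+\tanh t$, the other $\ell_k$ do not depend on $a$, and $\ell_{K+1}=(\log\cosh)^{(K+1)}(t)$. Since $K+1\ge3$, this last function of $t$ has integral zero. It is not identically zero, so it takes both signs. Fix $t$ with $c_K\ell_{K+1}<0$, and let $a\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer}}\label{app:barrier}

Under $\gamma$, the variable $t=|u|^2/2$ has the Gamma law of shape $d/2$. For the Gamma law of shape $a$, the monic orthogonal polynomial $\mathcal L_{j,a}$ of degree $j$ is a multiple of the Laguerre polynomial $L_j^{(a-1)}$. It has squared norm $j!\,(a)_j$, and $j$ positive zeros with sum $j(j+a-1)$ \cite[Chapter~V]{Szego}.

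\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
Let $K$ be even, so that $c_K<0$. Fix $M>d\,2^KK!$, and put $\epsilon=MR^{-2K}$. Define $\zeta_\alpha=-\epsilon\,\He_\alpha(Re_1)/(1-\epsilon)$ for $1\le|\alpha|<2K$, and $\zeta_\alpha=0$ for $|\alpha|=2K$. Then $\zeta\to0$ as $R\to\infty$. By \eqref{eq:nu}, for large $R$ the measure $\epsilon\,\delta_{Re_1}+(1-\epsilon)\nu_\zeta$ is a probability measure with the Gaussian moments through degree $2K-1$. Its value of $\ex$ tends to $M/d$. Averaging over the orthogonal group preserves both properties and gives $\mu$.

Let $K=2j+1$, and put $a=d/2$. The Gauss--Radau rule for the Gamma law of shape $a$ is a probability measure, supported on $0$ and the zeros of $\mathcal L_{j,a+1}$, that is exact through degree $2j$ \cite[Section~1.4]{Gautschi}. Let $\mu$ be the orthogonally invariant measure under which $t$ has this law. It agrees with $\gamma$ through degree $4j+1=2K-1$.

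The monic polynomial $t\,\mathcal L_{j,a+1}(t)^2$ has degree $K$ and vanishes at all the nodes. Its expectation under $\gamma$ is $a\,j!\,(a+1)_j$. Therefore
\[
\ex(\mu)=-\frac{2^K}{d}\,a\,j!\,(a+1)_j=-4^jj!\,(d/2+1)_j,\qquad c_K\ex(\mu)=-\Theta(d,j)<-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $W$ be a smooth function that vanishes on the unit ball and equals $|x|$ for $|x|\ge2$. Take $p_0(x)\propto e^{-W(\epsilon x)}$. Then $|\partial^\alpha p_0|\le C_\alpha\epsilon^{|\alpha|}p_0$ for all $\alpha$. For small $\epsilon$, this density lies in $\cP(N,L/2)$ and is constant on $[-4,4]^d$.

Choose $g_\alpha\in C_c^\infty((-4,4)^d)$ with integral zero and equal to $p_0(0)x^\alpha/\alpha!$ on $[-3,3]^d$. Put $p_\theta=p_0+\sum_{\alpha\in\cA_m}\theta_\alpha g_\alpha$. For $\theta$ in a small closed ball, these densities belong to $\cP(N,L)$, and their scores of each order are uniformly bounded.

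Since $q_\theta(y)=\E p_\theta(y-\sigma Z)$, both $q_\theta(y)$ and $s_\theta(y)$ are smooth in $(\theta,y,\sigma)$ up to $\sigma=0$. At $\theta=0$, $\sigma=0$ and $y\in[-2,2]^d$,
\[
s_\theta(y)=0,\qquad\frac{\partial(s_\theta)_{\alpha'}}{\partial\theta_\alpha}=\partial^{\alpha'}\frac{y^\alpha}{\alpha!}.
\]
This matrix is triangular with unit diagonal. Apply the inverse function theorem with parameters $(y,\sigma)$, and use compactness of the cube. There are $b,\sigma_0>0$ such that the image of $\theta\mapsto s_\theta(y)$ contains $[-2b,2b]^{\cA_m}$ for all such $y$ and all $\sigma\le\sigma_0$. The Jacobian of this map is bounded above, and $q_\theta(y)$ is bounded below. The area formula gives the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}(ii)]
Suppose that the lower limit is zero for every $P\in\cP(N,L)$. Take $p_0$ from Lemma~\ref{lem:family}, $f\in C_c^\infty((-3,3)^d)$, and $g\in C_c^\infty((-4,4)^d)$ with $\int g=0$. For small real $\theta$, the density $p_0+\theta g$ belongs to $\cP(N,L)$. For this prior put
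\[
\mathcal E(\theta,\sigma)=\E f(T(Y))-\E f(X).
\]
Because the rule is regular, $\mathcal E$ is smooth near $(0,0)$, up to $\sigma=0$. Also $|\mathcal E|\le\|\nabla f\|_\infty W_1(T\sharp Q,P)$. So for each small $\theta$, the Taylor coefficients of $\mathcal E(\theta,\cdot)$ at $0$ vanish through order $2K$. The first-order coefficient is $\theta\,\Psi(0)\cdot\int g\nabla f$, which forces $\Psi(0)=0$. Differentiating the coefficients in $\theta$ gives $\partial_\theta\mathcal E(0,\sigma)=O(\sigma^{2K+1})$.

Define the vector polynomial $J(\omega)=\sum_\alpha\partial_{z_\alpha}\Psi(0)\,\omega^\alpha$, and let $g_\sigma(y)=\E g(y-\sigma Z)$. Near the support of $f$, the noisy density at $\theta=0$ is constant up to an error that, together with its derivatives, is smaller than every power of $\sigma$. Up to an error of that size,
\[
\partial_\theta\mathcal E(0,\sigma)=\int\big(fg_\sigma+\sigma\nabla f\cdot J(\sigma\nabla)g_\sigma-fg\big)=\int f\,\big[(1-\sigma\nabla\cdot J(\sigma\nabla))g_\sigma-g\big].
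\]
The Taylor series of $g_\sigma$ in $\sigma$ is $e^{\sigma^2\Delta/2}g$. The function $f$ is arbitrary, and $g$ is arbitrary on the support of $f$. It follows that
\[
(1-\omega\cdot J(\omega))\,e^{|\omega|^2/2}=1+O(|\omega|^{2K+1}).
\]
In particular, the homogeneous part $J^*$ of $J$ of degree $2K-1$ satisfies $\omega\cdot J^*(\omega)=c_K|\omega|^{2K}$.

By Lemma~\ref{lem:even} and continuity, $\psi$ does not depend on the variables of order $2K$ near $0$, and \eqref{eq:step} holds for $\psi$ at every small $\zeta$. Take $\zeta=0$, divide by $\tau$, and let $\tau\downarrow0$. By \eqref{eq:velocity},
\[
(1-\varepsilon)\int u_1J^*_1(u)\dd(\mu-\gamma)\ge-1 .
\]
The same argument applies in each coordinate direction. Averaging the $d$ inequalities gives $(1-\varepsilon)c_K\ex(\mu)\ge-1$, which contradicts the choice of $\varepsilon$ in part (i).
\end{proof}

\subsection{Proofs for Section~\ref{sec:construction}}\label{app:multiplier}

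\begin{proof}[Proof of Lemma~\ref{lem:multiplier}]
First let $d\le2$, put $k=K-1$, and take $A=(1+|u|^2)^k$. The Hessian of $\log(1+|u|^2)$ is at least $-I/4$, so we may take $\lambda=1+k/4$. Since $\E|Z|^{2i}\le2^ii!$,
\[
a_0\le\sum_{i=0}^k\binom ki2^ii!\le e^{1/2}\,2^kk!,\qquad a_0\lambda<2^{k+1}(k+1)! .
\]

Now let $d\ge3$ and $15\,d\,j^3\Theta(d,j)\le1$. Put $a=d/2$ and $t=|u|^2/2$, and let $t_1,\dots,t_j$ be the zeros of $\mathcal L_{j,a}$. Take
\[
A(u)=4^j\big|\mathcal L_{j,a}(t+\mathrm i/j)\big|^2=4^j\prod_{k=1}^j\big((t-t_k)^2+j^{-2}\big).
\]
This is a multiplier of degree $4j=2K-2$.

To bound $a_0$, use the identity $(L_n^{(a-1)})'=-\sum_{k<n}L_k^{(a-1)}$. Under the Gamma law of shape $a$, the squared norm of $L_k^{(a-1)}$ is $(a)_k/k!$, which is nondecreasing in $k$. So on polynomials of degree at most $j$, the matrix of $\partial_t$ in the orthonormal basis has $j(j+1)/2$ nonzero entries, each of modulus at most one. Its operator norm is at most $j$. The shift $t\mapsto t+\mathrm i/j$ acts as $\exp(\mathrm i\partial_t/j)$ and thus has norm at most $e$. Hence
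\[
a_0\le e^2\,4^jj!\,(a)_j .
\]

To bound $\lambda$, put $g_k(t)=\log((t-t_k)^2+j^{-2})$. Its Hessian in $u$ is $g_k'I+g_k''uu^\top$, and
\[
g_k'\ge-j,\qquad g_k''\ge-\frac{2}{(t-t_k)^2+j^{-2}},\qquad|u|^2\le2t_k+2|t-t_k| .
\]
The Hessian is therefore at least $-(3j+4j^2t_k)I$. Sum over $k$, and add the Hessian $-I$ of $\log\phi$. Since $1+3j^2+4j^3(j+a-1)\le4j^3(j+a)$, we may take $\lambda=4j^3(j+a)$.

Finally, $(a)_j(j+a)=a\,(a+1)_j$ and $2^KK!=2\cdot4^j(2j+1)!$. Therefore
\[
\frac{a_0\lambda}{2^KK!}\le2e^2\,d\,j^3\,\Theta(d,j)<15\,d\,j^3\,\Theta(d,j)\le1 .\qedhere
\]
\end{proof}

\end{document}
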